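# The minimax rate of input perturbation for Locally Private Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which each user obtains local differential privacy by adding fixed Gaussian noise of scale $\sigma\ge1$ to the played feature vector and to the reward. For adversarial decision sets with at most $k$ actions in $\mathbb R^d$, the minimax regret is, up to logarithms,

$$\min\left\{T,\ \sqrt{\sigma r}\,d^{1/4}T^{3/4},\ \sigma d\sqrt{rT}\right\},\qquad r=\min\{k-1,d\},$$

at every horizon $T$. No eigenvalue condition is needed. Without such a condition, the best known rate for this mechanism was $T^{3/4}$, and $T^{2/3}$ had been put forward as a barrier. Our algorithm uses the server's randomness as an instrumental variable. For $k\ll d$, it also improves the best known $\sqrt T$ guarantee for arbitrary local mechanisms, from $\tilde O(d^{3/2}\sqrt T/\epsilon)$ to $\tilde O(d\sqrt{kT}/\epsilon)$.

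## 1 Introduction

In a linear contextual bandit, $T$ users arrive one at a time. User $t$ holds a decision set $D_t\subset\mathbb R^d$, plays $x_t\in D_t$, and earns a reward $y_t$ with mean $\langle\theta^\star,x_t\rangle$, where $\theta^\star$ is unknown. A server coordinates the users in order to control

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big[\max_{x\in D_t}\langle\theta^\star,x\rangle-\langle\theta^\star,x_t\rangle\Big].$$

Features and rewards may describe a person's health or habits, so users randomize what they disclose.

**Definition 1.1.** (Local Differential Privacy) A randomizer $M$ is $(\epsilon,\delta)$-LDP if $P[M(w)\in E]\le e^\epsilon P[M(w')\in E]+\delta$ for all inputs $w,w'$ and all events $E$.

The users in *Improved rate for Locally Differentially Private Linear Bandits* (Anonymous) apply a particularly simple randomizer, called *input perturbation*:

$$(\tilde x_t,\tilde y_t)=(x_t,y_t)+N(0,\sigma^2I_{d+1}).\tag{1}$$

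It never changes, so it can be installed and audited once. That paper passes the debiased losses $(\langle\tilde x_t,\theta\rangle-\tilde y_t)^2-\sigma^2\|\theta\|^2$ to an online learner. It states a regret of order $T^{3/4}$, improving to $\sqrt T$ when $\mathbb E[x_tx_t^\top]$ is well-conditioned.

The rate $T^{3/4}$ is also that of Zheng et al. (2020). Rates of order $\sqrt T$ without conditioning assumptions were obtained by Li et al. (2024), Chen & Rakhlin (2025) and Chen et al. (2025). All three adapt the randomizer to past data. Li et al. argue that this is unavoidable. From a lower bound for offline regression, they infer that input perturbation cannot give regret below $T^{2/3}$. We therefore ask:

*How much of the $T^{3/4}$ is forced by the reports (1), and how much comes from the way they are used?*

**Contributions.** Let $r=\min\{k-1,d\}$ and

$$\Psi=\min\left\{T,\ \sqrt{\sigma r}\,d^{1/4}T^{3/4},\ \sigma d\sqrt{rT}\right\}.$$

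We give an algorithm that sees only (1) and has expected regret $\tilde O(\Psi)$ (Theorem 3.5). We show that every such algorithm has regret $\tilde\Omega(\Psi)$ (Theorem 4.2). We also locate the origin of the exponent $3/4$. Regret $\Omega(\min\{T,\sigma T^{3/4}\})$ is unavoidable if the server ignores the overall sign of each report, as the debiased loss does, or if the server is deterministic (Proposition 4.1).

## 2 Problem Setup

Fix $d,T\ge1$, $k\ge2$ and $\sigma\ge1$. In round $t$ of an *input-perturbation algorithm*:

1. An adversary picks a nonempty set $D_t$ of at most $k$ vectors. It knows $\theta^\star$, the algorithm, and everything from earlier rounds.
2. The server draws fresh randomness and sends a message to the user. The message is a function of $\mathcal H_t$, which consists of the earlier reports and the server's randomness so far.
3. The user picks $x_t\in D_t$ by any randomized rule based on $D_t$ and the message, receives $y_t$, and reports (1).

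**Assumption:** The parameter $\theta^\star$ and all actions lie in the Euclidean unit ball. Rewards satisfy $|y_t|\le1$ and have mean $\langle\theta^\star,x_t\rangle$ given everything that precedes them.

We write $\|x\|_A^2=x^\top Ax$ and $L=\log(edT)$. The norm of a matrix is its operator norm, and tensors carry the Euclidean norm. The letters $c,C$ denote positive absolute constants.

## 3 Instrumented Online Newton

Take $d=1$ and $D_t=\{\pm a\}$ with $a$ small. The debiased loss sees $\theta^\star$ through $\tilde x_t\tilde y_t$, whose mean is only $a^2\theta^\star$. If the server instead sends a random sign $z_t$ and the user plays $z_ta$, then $z_t\tilde y_t$ has mean $a\theta^\star$. This signal is as large as the regret at stake.

In general the server does not know $D_t$, so it sends a centered random vector $z_t$, the *instrument*. The user responds so that $H_t=\mathbb E[z_tx_t^\top]$ is symmetric and positive semidefinite. Then

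$$g_t=z_t(\langle\theta_t,\tilde x_t\rangle-\tilde y_t),\qquad \hat H_t=\tfrac12(z_t\tilde x_t^\top+\tilde x_tz_t^\top)\tag{2}$$

are unbiased for the gradient at $\theta_t$ and the Hessian of $\theta\mapsto\frac12\|\theta-\theta^\star\|_{H_t}^2$. Both are linear in the report.

To define the response, fix an estimate $\theta$ in the unit ball, a matrix $A\succ0$, and a decision set $D$ with $|D|\ge2$. Let $x^0$ maximize $\langle\theta,x\rangle$ over $D$. Put $\mathcal V=\{x-x^0:x\in D\}\setminus\{0\}$ and $\Delta_v=-\langle\theta,v\rangle\in[0,2]$. For a distribution $\nu$ on $\mathcal V$ and $\mu>0$, set

$$H(\nu,\mu)=\sum_{v\in\mathcal V}\frac{\nu_v\,vv^\top}{\Delta_v+\mu}.$$

**Lemma 3.1.** *There are $\nu$ and $\mu>0$ such that $H=H(\nu,\mu)$ satisfies $\operatorname{tr}(A^{-1}H)=\mu$, and $vv^\top\preceq3r(\Delta_v+\mu)H$ for all $v\in\mathcal V$.*

Assume $T\ge dL$, since otherwise any algorithm meets the bound below. The parameters are

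$$B=10^4L\sigma\sqrt{dT},\qquad\lambda=\frac{\min\{T,dLB\}}{rB},\qquad\gamma=\frac{\sqrt\lambda}{B}.$$

Let $S$ be the largest power of two with $S\le\sqrt{T/(dL)}$, and let $\mathcal S=\{1,2,4,\dots,S\}$. For $\xi$ uniform on the sphere of radius $\sqrt d$, let $\kappa=\mathbb E\max\{\xi_1,0\}$.

**Algorithm 1** Instrumented Online Newton

Initialize $\theta_1=0$ and $A_1=\lambda I$. For $t=1,\dots,T$:

- **Server step.** Draw $\xi_t$ as above. Independently, draw $s_t$ equal to $u\in\mathcal S$ with probability $1/(2u^2)$, and equal to $0$ with the remaining probability. Send $\theta_t$, $A_t$, $s_t$ and $z_t=(4/\kappa)s_tA_t^{1/2}\xi_t$.
- **Local step.** If $|D_t|=1$, play its element. Otherwise apply Lemma 3.1 to $(\theta_t,A_t,D_t)$. Put $q_v=\|v\|_{A_t^{-1}}/(\Delta_v+\mu)$, and let $u_v$ be the largest element of $\mathcal S$ that is at most $\max\{1,1/q_v\}$. Play $x^0+v$ with probability
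$$\pi_v=\tfrac12\nu_vq_vu_v\,\mathbf 1\{s_t=u_v,\ \langle z_t,A_t^{-1}v\rangle>0\},$$
and play $x^0$ otherwise. Report (1).
- **Server step.** Set $A_{t+1}=A_t+\gamma\hat H_t$. If $A_{t+1}\not\succeq\frac\lambda2I$, stop, and let later users play arbitrarily. Otherwise let $\theta_{t+1}$ be the projection of $\theta_t-\gamma A_{t+1}^{-1}g_t$ onto the unit ball in the norm $\|\cdot\|_{A_{t+1}}$.

The heavy tail of $s_t$ makes exploration cheap. Actions that look poor are tried only in rare rounds, and the server knows which rounds these are and gives them more weight.

**Theorem 3.2.** *(Privacy guarantee) If $\epsilon,\delta\in(0,1)$ and $\sigma>4\sqrt{\log(1.25/\delta)}/\epsilon$, every report is $(\epsilon,\delta)$-LDP in $(D_t,x_t,y_t)$.*

*Proof.* Any two possible pairs $(x_t,y_t)$ are within distance $2\sqrt2$. Apply the Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1). □

Let $H_t,\mu_t$ be given by Lemma 3.1 in round $t$, with both equal to zero if $|D_t|=1$. Let $\mathbb E_t$ condition on the earlier rounds and on $D_t$. Put $h_t=\theta^\star-\theta_t$, and let $\tau\le T$ be the last round that the algorithm executes.

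**Lemma 3.3.** *For $t\le\tau$ we have $\sum_v\pi_v\le1$ and $\mathbb E_t[z_tx_t^\top]=H_t$. Moreover,*

$$\max_{x\in D_t}\langle\theta^\star,x\rangle-\mathbb E_t\langle\theta^\star,x_t\rangle\le2\mu_t+r\|h_t\|_{H_t}^2+S^{-2}.$$

### 3.1 The regret bound

Appendix A defines a good event $\mathcal E$, of probability at least $1-1/T$, on which no noise vector is unusually long. Lemmas 3.1, 3.3 and 3.4 are proved in Appendix B.

**Lemma 3.4.** *Conditionally on $\mathcal E$,*

$$P[\tau<T]\le\frac1T,\qquad\mathbb E\sum_{t\le\tau}\mu_t\le\frac{3\min\{T,dLB\}}{\sqrt\lambda},\qquad\mathbb E\sum_{t\le\tau}\|h_t\|_{H_t}^2\le2\sqrt\lambda B.$$

**Theorem 3.5.** *(Utility guarantee) Against every adversary, Algorithm 1 has $\mathbb E\,\mathrm{Regret}_T\le CL^{3/2}\Psi$.*

*Proof.* Regret never exceeds $2T$, so the failure of $\mathcal E$ and early stopping together contribute at most $4$. Lemma 3.3 does not depend on the law of the noise, so it also holds conditionally on $\mathcal E$. Combining it with Lemma 3.4, the choice of $\lambda$, and $T/S^2\le4dL$ gives

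$$\mathbb E\,\mathrm{Regret}_T\le8\sqrt{rB\min\{T,dLB\}}+4dL+4.$$

Here $\sqrt{rBT}=100\sqrt{L\sigma r}\,d^{1/4}T^{3/4}$ and $B\sqrt{rdL}=10^4L^{3/2}\sigma d\sqrt{rT}$. Finally, $\Psi\ge d$ because $T\ge d$. □

**Remark 3.6.** The proof uses only that the reports are conditionally unbiased and satisfy (3) below. Laplace noise qualifies after truncation, at the cost of a logarithm. So does the fixed $\epsilon$-LDP randomizer for the Euclidean ball of Duchi et al. (2018), with $\sigma=C/\epsilon$ for $\epsilon\le1$. Hence $\tilde O(d\sqrt{rT}/\epsilon)$ is also attained under pure LDP.

### 3.2 Comparisons with previous results

Chen & Rakhlin (2025) obtain $\tilde O(d^{3/2}\sqrt T/\epsilon)$ with an exponential-time algorithm. Chen et al. (2025) obtain $\tilde O(d^{5/2}\sqrt T/\epsilon)$ efficiently, for i.i.d. contexts. Theorem 3.5 improves on the first bound by a factor $\sqrt{d/r}$, with a randomizer that never changes. Each round of Algorithm 1 needs only approximate optimal designs, a one-dimensional search and a projection.

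Chen & Rakhlin (Appendix I.8) also show that every $\epsilon$-LDP algorithm has regret $\Omega(\min\{d\sqrt T/\epsilon,T/\sqrt d\})$ with two actions and i.i.d. contexts. For bounded $k$ and $T\ge d^3/\epsilon^2$, adapting the randomizer therefore gains at most logarithms.

The offline lower bound of Li et al. (2024) is not contradicted. It fails to transfer to bandits because its sample carries no instrument.

Anonymous states the bound $\tilde O(\sigma\sqrt{dT}/\lambda_{\min})$ when $\mathbb E[x_tx_t^\top]\succeq\lambda_{\min}I$. Since $\lambda_{\min}\le1/d$, Theorem 3.5 matches its best case without the condition. The general bound stated there, $\tilde O(\sigma\sqrt d\,T^{3/4})$ for i.i.d. contexts, is at least ours whenever $r\le\sigma\sqrt d$ or $T\ge r^2d^2$. It cannot extend to adversarial contexts, by Theorem 4.2 with $r=d$, $\sigma=1$ and $T=d^3$. Its proof omits a factor $\sqrt d$ from the norm of the Gaussian noise, and we do not rely on it.

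Several ingredients are borrowed. Instruments are a classical remedy for noisy covariates (Wald, 1940), and Kallus (2018) treats bandit recommendations as instruments. The weights $1/(\Delta_v+\mu)$ are inverse gap weights (Abe & Long, 1999; Foster & Rakhlin, 2020), which Zhu et al. (2022) combine with optimal design. The matrix $H_t$ resembles the $L_1$ information matrix of Chen et al. (2025). The server runs the online Newton step (Hazan et al., 2007) with estimated Hessians, as Lattimore & György (2023) do in bandit convex optimization.

## 4 Lower bounds for input perturbation

Call an algorithm *sign-blind* if it uses each report only through $(\tilde x_t,\tilde y_t)(\tilde x_t,\tilde y_t)^\top$. The loss, gradient and Gram matrix in Algorithm 1 of Anonymous all have this form, whichever online learner is used.

**Proposition 4.1.** *If an algorithm is sign-blind, or its server is deterministic, then its worst-case expected regret is at least $\frac18\min\{T,\sigma T^{3/4}\}$. In the first case a fixed set of two actions suffices.*

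**Theorem 4.2.** *For every input-perturbation algorithm there are $\theta^\star$ and an adversary, with noiseless rewards, such that*

$$\mathbb E\,\mathrm{Regret}_T\ge c\,\Psi/\log^{3/2}(2r+2).$$

*Proof sketch.* The adversary uses optimal transport to couple the parameter with a Gaussian vector $G_t$ that is exactly independent of the server's view. By Talagrand's inequality, the two stay close until the server has collected $\Omega(d)$ nats of information. One action is correlated with $\pm G_t$ and hidden among $k-1$ decoys, so the user cannot recognize it. The user could still encode facts about the whole decision set in her choice of action. Hypercontractivity limits what such a choice conveys through (1). Appendix C gives full proofs of both results.

## 5 Conclusions

Fixed additive noise permits $\sqrt T$ regret on arbitrary decision sets, and against an adaptive adversary its minimax expected regret is $\tilde\Theta(\Psi)$. The upper bound covers i.i.d. contexts, but the proof of Theorem 4.2 uses adaptivity. We have not determined the i.i.d. rate for many actions or for short horizons.

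## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- Anonymous. Improved rate for locally differentially private linear bandits. Manuscript under review.
- F. Chen, J. Li, A. Rakhlin and D. Simchi-Levi. Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115, 2025.
- F. Chen and A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
- J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*, 2014.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
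- N. Kallus. Instrument-armed bandits. ALT, 2018.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
- T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- J. Li, D. Simchi-Levi and Y. Wang. On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413, 2024.
- E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
- M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
- J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- A. Wald. The fitting of straight lines if both variables are subject to error. Ann. Math. Statist., 1940.
- K. Zheng, T. Cai, W. Huang, Z. Li and L. Wang. Locally differentially private (contextual) bandits learning. NeurIPS, 2020.
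- Y. Zhu, D. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: Made practical. ICML, 2022.

## A Good Event

Let $\mathcal E$ be the event that $\|\tilde x_t-x_t\|\le3\sigma\sqrt{dL}$ for all $t$. Theorem D.3 gives $P[\mathcal E^c]\le2Te^{-2L}\le1/T$.

The noise vectors are exogenous and independent. Conditioning on $\mathcal E$ therefore amounts to running the protocol with truncated noise, which is still centered and has covariance at most $\sigma^2I$. We work with this noise in Appendices A and B. Conditionally on everything up to $y_t$,

$$\|\tilde x_t\|\le4\sigma\sqrt{dL},\qquad\mathbb E\,\tilde x_t\tilde x_t^\top\preceq2\sigma^2I,\qquad\mathbb E(\langle\theta_t,\tilde x_t\rangle-\tilde y_t)^2\le6\sigma^2.\tag{3}$$

Since $\mathbb E\xi_1^2=1$ and $\mathbb E\xi_1^4\le3$, Hölder's inequality gives $\mathbb E|\xi_1|\ge3^{-1/2}$, so $\kappa\ge1/4$. Also $\mathbb Es_t^2=|\mathcal S|/2\le L$. Thus $a_t=A_t^{-1/2}z_t$ satisfies

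$$\|a_t\|\le16S\sqrt d,\qquad\mathbb E_ta_ta_t^\top\preceq256L\,I.\tag{4}$$

**Lemma A.1.** *Let $W_t=\gamma A_t^{-1/2}\hat H_tA_t^{-1/2}$ and $\omega=10^{-4}/(LT)$. For $t\le\tau$,*

$$\gamma\|a_t\|\|\tilde x_t\|\le\frac{\sqrt\lambda}{150L},\qquad\|W_t\|\le\frac1{100L},\qquad\mathbb E_tW_t^2\preceq\omega I.$$

*Proof.* By (3), (4) and the choice of $S$, we have $\|a_t\|\|\tilde x_t\|\le64\sigma\sqrt{dT}$. This gives the first bound. The second follows because $A_t\succeq\frac\lambda2I$.

Put $b_t=A_t^{-1/2}\tilde x_t$. The inequality $(M+M^\top)^2\preceq2(MM^\top+M^\top M)$ gives

$$W_t^2\preceq\tfrac12\gamma^2\left(\|b_t\|^2a_ta_t^\top+\|a_t\|^2b_tb_t^\top\right).$$

By (3), $\mathbb E_t[b_tb_t^\top\mid a_t]\preceq(4\sigma^2/\lambda)I$. Hence $\mathbb E_tW_t^2\preceq1024Ld\sigma^2B^{-2}I\preceq\omega I$. □

## B Proofs of section 3

**Proof of Lemma 3.1.** The span of $\mathcal V$ has dimension at most $r$. For each $m\in2^{\mathbb Z}$, apply Theorem D.1 to the vectors $v/\sqrt{\Delta_v+m}$. This gives $\nu^m$ with

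$$vv^\top\preceq\tfrac32r(\Delta_v+m)H(\nu^m,m)\quad\text{for all }v\in\mathcal V.$$

The factor $\frac32$ leaves room for approximate designs.

The continuous function $(\nu,\mu)\mapsto\operatorname{tr}(A^{-1}H(\nu,\mu))-\mu$ is positive for small $\mu$ and negative for large $\mu$, uniformly in $\nu$. For some $m$ it therefore vanishes at a point $(\nu,\mu)$ of the segment from $(\nu^m,m)$ to $(\nu^{2m},2m)$.

For $m'\in\{m,2m\}$, comparing the sums term by term gives

$$(\Delta_v+\mu)H(\nu^{m'},\mu)\succeq\tfrac12(\Delta_v+m')H(\nu^{m'},m')\succeq vv^\top/(3r).$$

Since $H$ is linear in its first argument, the same lower bound holds for $\nu$. □

**Proof of Lemma 3.3.** Drop the index $t$. The case $|D|=1$ follows from $\mathbb Ez=0$, so assume $|D|\ge2$. The trace identity reads

$$\sum_v\nu_vq_v^2(\Delta_v+\mu)=\mu.\tag{5}$$

In particular $\sum_v\nu_vq_v^2\le1$. Since $q_vu_v\le\max\{1,q_v\}\le1+q_v^2$, we get $\sum_v\pi_v\le1$.

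For a unit vector $w$, symmetry gives $\mathbb E[\xi\mathbf 1\{\langle\xi,w\rangle>0\}]=\kappa w$. Hence

$$\mathbb E[z\pi_v]=\frac{\nu_vq_vu_v}2\cdot\frac1{2u_v^2}\cdot\frac{4u_v\,v}{\|v\|_{A^{-1}}}=\frac{\nu_v\,v}{\Delta_v+\mu}.$$

As $\mathbb Ez=0$, this proves $\mathbb E[zx^\top]=H$.

For the regret, note that $\langle\theta^\star,v\rangle=\langle h,v\rangle-\Delta_v$. By Lemma 3.1,

$$\langle h,v\rangle\le\sqrt{3r(\Delta_v+\mu)}\,\|h\|_H\le\Delta_v+\mu+\tfrac34r\|h\|_H^2.$$

So $x^0$ has regret at most $\mu+\frac34r\|h\|_H^2$. It remains to bound the cost of deviating from $x^0$.

Deviations with $u_v=S$ have total probability at most $1/(2S^2)$, so they cost at most $S^{-2}$. If $u_v<S$, then $2u_v>1/q_v$, and

$$\mathbb E\pi_v=\frac{\nu_vq_v}{8u_v}\le\min\left\{\frac{\nu_vq_v^2}4,\frac{\nu_vq_v}8\right\}.$$

By (5) and Cauchy–Schwarz, these deviations cost at most

$$\sum_v\frac{\nu_vq_v^2\Delta_v}4+\sum_v\frac{\nu_vq_v|\langle h,v\rangle|}8\le\frac\mu4+\frac{\sqrt\mu\,\|h\|_H}8\le\frac{5\mu+\|h\|_H^2}{16}.$$

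Adding the three contributions proves the lemma. □

**Proof of Lemma 3.4.** By Lemma 3.3, $\mathbb E_t\hat H_t=H_t\succeq0$ and $\mathbb E_tg_t=-H_th_t$. The event $\{t\le\tau\}$ is determined before round $t$. On it, $A_{t+1}=A_t^{1/2}(I+W_t)A_t^{1/2}\succeq A_t/2$.

*Bounding $P[\tau<T]$.* Let $Y_t=\lambda(A_{t+1}^{-1}-A_t^{-1})$ for $t\le\tau$, and $Y_t=0$ afterwards. For $t\le\tau$ we have $Y_t=\lambda A_t^{-1/2}Z_tA_t^{-1/2}$ with $Z_t=(I+W_t)^{-1}-I$. Since $\|W_t\|\le1/2$,

$$Z_t\preceq-W_t+2W_t^2,\qquad Z_t^2\preceq4W_t^2.$$

Using $\lambda A_t^{-1}\preceq2I$, $\mathbb E_tW_t\succeq0$ and Lemma A.1, we obtain

$$\|Y_t\|\le0.04/L,\qquad\mathbb E_tY_t\preceq4\omega I,\qquad\mathbb E_tY_t^2\preceq16\omega I.$$

Early stopping implies $\lambda_{\max}(\sum_tY_t)>1$, and hence $\lambda_{\max}(\sum_t(Y_t-\mathbb E_tY_t))>1/2$. Theorem D.2 with $R=0.08/L$ and $V=0.0016/L$ bounds the probability of this by $de^{-8L}\le1/T$.

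*Bounding $\sum_t\mu_t$.* The trace identity gives $\mu_t^2\le\max_v\|v\|^2_{A_t^{-1}}\le8/\lambda$. So the sum is at most $3T/\sqrt\lambda$.

For the other bound, $\log\det(I+W_t)\ge\operatorname{tr}W_t-\operatorname{tr}W_t^2$ and $\mathbb E_t\operatorname{tr}W_t=\gamma\mu_t$. Lemma A.1 gives $\|A_{t+1}\|\le\|A_t\|+\sqrt{\lambda\|A_t\|}$, so $\|A_t\|\le\lambda t^2$ by induction. Therefore

$$\gamma\,\mathbb E\sum_{t\le\tau}\mu_t\le\mathbb E\log\det(A_{\tau+1}/\lambda)+Td\omega\le3dL.$$

*Bounding $\sum_t\|h_t\|_{H_t}^2$.* Define $\theta_{\tau+1}$ by the usual update, which is possible because $A_{\tau+1}\succ0$. The projection does not increase the distance to $\theta^\star$, so

$$\|h_{t+1}\|_{A_{t+1}}^2\le\|h_t\|_{A_t}^2+\gamma h_t^\top\hat H_th_t+2\gamma\langle g_t,h_t\rangle+2\gamma^2\|g_t\|_{A_t^{-1}}^2.$$

The two middle terms together have conditional mean $-\gamma\|h_t\|_{H_t}^2$. By (3) and (4), the last term has conditional mean at most $3072\gamma^2Ld\sigma^2\le\lambda/T$. Summing and using $\|h_1\|_{A_1}^2\le\lambda$ gives $\gamma\,\mathbb E\sum_{t\le\tau}\|h_t\|_{H_t}^2\le2\lambda$. □

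## C Proofs of section 4

### C.1 Proof of Proposition 4.1

Let $a=\frac12\min\{1,\sigma T^{-1/4}\}$, $D=\{\pm ae_1\}$ and $\theta^\star=\pm e_1$, with noiseless rewards. Put $w_\pm=a(e_1,\pm1)$. Let $Q_\pm$ be the equal mixture of $N(w_\pm,\sigma^2I)$ and $N(-w_\pm,\sigma^2I)$, and let $Q_0=N(0,\sigma^2I)$. Then

$$1+\chi^2(Q_\pm^{\otimes T}\|Q_0^{\otimes T})=\cosh^T(2a^2/\sigma^2)\le e^{1/8}.$$

Hence $\mathrm{TV}(Q_+^{\otimes T},Q_-^{\otimes T})\le\sqrt{e^{1/8}-1}<0.4$. Any test from at most $T$ samples has average error at least $0.3$, and adding further Gaussian noise cannot reduce this.

For a sign-blind algorithm, offer $D$ in every round. Multiplying each report by an independent random sign does not affect the algorithm, and it makes the reports i.i.d. with law $Q_\pm$.

For a deterministic server, the adversary knows the law $\pi_t$ of the action that user $t$ would choose from $D$. It offers $D$ with probability $1/2$. Otherwise it offers $\{-x'\}$ with $x'\sim\pi_t$. Given the past, the played action is then uniform on $D$, so the reports are again i.i.d. with law $Q_\pm$.

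In both cases each choice from $D$ is a test, and an error costs $2a$. The regret, averaged over the two parameters, is at least $0.3aT$. □

### C.2 Proof of Theorem 4.2

We may take $k=r+1\le2d$. Put $\ell=\log(2k)$, so that $1\le\ell\le k$ and $\ell^2\le Cd$. For constants $c_1,c_2\in(0,1)$ chosen at the end, set

$$n=\min\left\{\frac T{4\sigma^2},\frac{c_2^2d^3}{\ell^2}\right\},\qquad p=\sigma\sqrt{\frac nT}\le\frac12,\qquad\rho=\frac{c_1}{\sqrt\ell}\min\left\{1,\Big(\frac{c_2^2dk^2}n\Big)^{1/4}\right\}.$$

Let $\beta^2=\ell^2(d^{-2}+\rho^4k^{-2})$. These choices ensure

$$n\beta^2\le2c_2^2d,\qquad\sqrt{n\ell/d}\le c_2d,\qquad\rho\ge c_1\min\{\ell^{-1/2},\sqrt{k/d}\}\ge c\,c_1\sqrt{\ell/d}.\tag{6}$$

Until $c_1,c_2$ are fixed, the constants $c,C$ do not depend on them.

**The adversary.** Let $f(\zeta)=\sin(\zeta)/\sqrt d$, with the sine applied coordinatewise. This map is odd, is $d^{-1/2}$-Lipschitz, and takes values in the unit ball. Draw $\vartheta\sim N(0,I_d)$ and set $\theta^\star=f(\vartheta)$. It suffices to bound the regret averaged over $\vartheta$.

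The rules for the earlier rounds determine the posterior of $\vartheta$ given $\mathcal H_t$. This posterior does not depend on the server's fresh randomness, so the adversary can compute it. The adversary takes an optimal quadratic coupling of the posterior with $N(0,I_d)$, and draws $G_t$ from this coupling given $\vartheta$. Then $G_t$ is standard Gaussian and independent of $\mathcal H_t$.

Let $\mathcal I$ be the mutual information between $\vartheta$ and the final view $\mathcal H_{T+1}$. By Theorem D.5,

$$\mathbb E\|G_t-\vartheta\|^2\le2\mathcal I.\tag{7}$$

With probability $1-p$, the adversary offers $\{0\}$. Otherwise the round is *active*. The adversary then draws a uniform index $\iota\in[k]$, a uniform sign $\varsigma$, and standard Gaussians $G'$ and $(\zeta_i)_{i\ne\iota}$, all independently. It sets

$$\zeta_\iota=\varsigma\left(\rho G_t+\sqrt{1-\rho^2}\,G'\right),\qquad D_t=\{f(\zeta_1),\dots,f(\zeta_k)\}.$$

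Given $\mathcal H_t$, the $\zeta_i$ are i.i.d. standard Gaussians and are independent of $\iota$.

In the next two lemmas, all expectations are conditional on $\mathcal H_t$. Let $x=f(\zeta_a)$ be the action chosen if the round is active. Its law given $(\vartheta,G_t)$ depends only on $G_t$. Define

$$M_j=\mathbb E[x^{\otimes j}\mid G_t],\qquad\bar M_j=\mathbb EM_j,\qquad m_t=\bar M_1,\qquad V_t=\operatorname{Var}\langle\theta^\star,m_t\rangle.$$

**Lemma C.1.** *We have $\|m_t\|^2\le\|\mathbb Exx^\top\|\le C\ell/d$. For every $j\ge1$,*

$$\mathbb E\|M_j-\bar M_j\|^2\le Cj^2\rho^4\ell^2/k^2.$$

*Proof.* For a unit vector $w$, Theorem D.3 gives $\mathbb E\langle w,x\rangle^2\le\mathbb E\max_i\langle w,f(\zeta_i)\rangle^2\le C\ell/d$. This proves the first claim.

For the second, let $\psi(G_t)$ be tensor-valued with $\mathbb E\psi=0$ and $\mathbb E\|\psi\|^2=1$. By duality it suffices to show $\mathbb E\langle\psi,x^{\otimes j}\rangle\le Cj\rho^2\ell/k$.

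Let $\psi_m$ be the Hermite component of $\psi$ of degree $m$. Averaging over $\varsigma$ removes the odd degrees, so

$$\phi(\zeta):=\mathbb E[\psi(G_t)\mid\zeta_\iota=\zeta]=\sum_{m\ge2,\ m\text{ even}}\rho^m\psi_m(\zeta).$$

Thus $\phi$ is centered and $\|\phi\|_{L^2}\le\rho^2$. Since $\rho\le\ell^{-1/2}$, we can also write $\phi=U_{1/\sqrt\ell}\,\phi'$ with $\|\phi'\|_{L^2}\le\rho^2\ell$. Theorem D.4 gives $\|\phi\|_{L^{1+\ell}}\le\rho^2\ell$, and therefore

$$\mathbb E\max_i\|\phi(\zeta_i)\|\le k^{1/(1+\ell)}\rho^2\ell\le e\rho^2\ell.\tag{8}$$

Let $F(\zeta)=f(\zeta)^{\otimes j}-\mathbb Ef(\zeta_1)^{\otimes j}$. It is centered, has norm at most $2$, and is $(j/\sqrt d)$-Lipschitz. The user sees neither $\iota$ nor $G_t$, so $\mathbb E[\psi\mid\zeta_1,\dots,\zeta_k,a]=\frac1k\sum_i\phi(\zeta_i)$. With $\Phi_i=\sum_{i'\ne i}\phi(\zeta_{i'})$, this gives

$$k\,\mathbb E\langle\psi,x^{\otimes j}\rangle=\mathbb E\langle\phi(\zeta_a),F(\zeta_a)\rangle+\mathbb E\langle\Phi_a,F(\zeta_a)\rangle.$$

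The first term is at most $2e\rho^2\ell$ by (8).

For the second, $\Phi_i$ is independent of $\zeta_i$ for each fixed $i$. Hence $\langle\Phi_i,F(\zeta_i)\rangle=(j/\sqrt d)\|\Phi_i\|X_i$, where $X_i$ obeys the tail bound of Theorem D.3. Also

$$\max_i\|\Phi_i\|\le\Big\|\sum_i\phi(\zeta_i)\Big\|+\Big(\sum_i\|\phi(\zeta_i)\|^2\Big)^{1/2},$$

and the right side has $L^2$ norm at most $2\sqrt k\rho^2$. By Cauchy–Schwarz, the second term is at most $Cj\rho^2\sqrt{k\ell/d}\le Cj\rho^2\ell$. □

**Lemma C.2.** *Given $\mathcal H_t$, the mutual information between $\vartheta$ and the report of round $t$ is at most $C(p/\sigma)^2(V_t+\beta^2)$.*

*Proof.* Let $J_\theta x=(x,\langle\theta,x\rangle)$, so that $\|J_\theta\|\le\sqrt2$ when $\|\theta\|\le1$. Let $E_w$ be the density of $N(w,\sigma^2I)$ relative to $Q_0=N(0,\sigma^2I)$.

Given $(\vartheta,G_t)$, the report has density $1-p+pR$ relative to $Q_0$, where $R=\mathbb E[E_{J_{\theta^\star}x}\mid\vartheta,G_t]$. Its marginal density is at least $1/2$. We bound KL divergence by $\chi^2$ divergence and expand $\langle E_w,E_{w'}\rangle_{L^2(Q_0)}=\exp(\langle w,w'\rangle/\sigma^2)$. The information about $(\vartheta,G_t)$, and hence about $\vartheta$, is then at most

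$$2p^2\,\mathbb E\|R-\mathbb ER\|_{L^2(Q_0)}^2=2p^2\sum_{j\ge1}\frac{\operatorname{Var}(J_{\theta^\star}^{\otimes j}M_j)}{j!\,\sigma^{2j}}.$$

Here $\operatorname{Var}(K)=\mathbb E\|K-\mathbb EK\|^2$. By Lemma C.1,

$$\operatorname{Var}(J_{\theta^\star}^{\otimes j}M_j)\le C2^jj^2\beta^2+2\operatorname{Var}(J_{\theta^\star}^{\otimes j}\bar M_j).$$

For $j=1$, the last variance equals $V_t$.

For $j\ge2$, fix $\theta$ in the unit ball. The tensor $J_\theta^{\otimes j}\bar M_j$ has $2^j$ blocks. One of them is $\bar M_j$, which does not depend on $\theta$. Each other block contracts $\bar M_j$ with at least one copy of $\theta$, so its norm is at most $\|\mathbb E[\langle\theta,x\rangle x^{\otimes(j-1)}]\|$.

Let $\Gamma$ be a unit tensor of order $j-1$, viewed as a matrix with $d$ columns. Then $\mathbb E\langle\Gamma,x^{\otimes(j-1)}\rangle^2\le\mathbb E\|\Gamma x\|^2\le\|\mathbb Exx^\top\|$. By Cauchy–Schwarz, each of these blocks has norm at most $\|\mathbb Exx^\top\|\le C\ell/d$. So the last variance is at most $C2^j\beta^2$.

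Summing over $j$, with $\sigma\ge1$, proves the lemma. □

**Lemma C.3.** *We have $\mathcal I\le Cc_2d$.*

*Proof.* Let $\bar\theta_t=\mathbb E[\theta^\star\mid\mathcal H_t]$ and

$$b_t=\mathbb E[(\theta^\star-\bar\theta_t)\tilde y_t\mid\mathcal H_t]=\mathbb E[(\bar\theta_{t+1}-\bar\theta_t)\tilde y_t\mid\mathcal H_t].$$

We have $\mathbb E[\tilde y_t^2\mid\mathcal H_t]\le2\sigma^2$, and the martingale $\bar\theta_t$ stays in the unit ball. Cauchy–Schwarz and the orthogonality of its increments give $\sum_t\mathbb E\|b_t\|^2\le2\sigma^2$.

Given $(\mathcal H_t,\vartheta,G_t)$, the mean of $\tilde y_t$ is $p\langle\theta^\star,m_t\rangle+p\langle\theta^\star,M_1-m_t\rangle$. By Lemma C.1,

$$\langle b_t,m_t\rangle\ge p\left(V_t-C\beta\sqrt{V_t}\right)\ge p\left(V_t/2-C\beta^2\right).$$

So $V_t\le(C/p)\sqrt{\ell/d}\,\|b_t\|+C\beta^2$. Now use the chain rule, Lemma C.2, the identity $n=Tp^2/\sigma^2$, and (6):

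$$\mathcal I\le\frac{Cp}{\sigma^2}\sqrt{\frac\ell d}\sqrt{2\sigma^2T}+Cn\beta^2\le C\sqrt{n\ell/d}+Cn\beta^2\le Cc_2d.\qquad\square$$

**The regret.** Put $\alpha=\sqrt{2\mathcal I/d}\le C\sqrt{c_2}$, and consider an active round. A decoy has mean zero and is independent of $(\theta^\star,\zeta_\iota)$. By Jensen's inequality and the symmetry of $\varsigma$,

$$\mathbb E\max_i\langle\theta^\star,f(\zeta_i)\rangle\ge\tfrac12\mathbb E|\langle\theta^\star,f(\zeta_\iota)\rangle|\ge\tfrac12\mathbb E\langle\theta^\star,f(\varsigma\zeta_\iota)\rangle=\frac{e^{-(1-\rho^2)/2}}{2d}\,\mathbb E\langle\sin\vartheta,\sin(\rho G_t)\rangle.$$

A standard normal $X$ has $\mathbb E[\sin X\sin\rho X]=e^{-(1+\rho^2)/2}\sinh\rho$. By (7), replacing $\vartheta$ with $G_t$ changes the last expectation by at most $\alpha\rho d$. The best action therefore earns at least $\frac\rho2(e^{-1}-\alpha)$ in expectation.

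Next, $\bar\theta_t=\mathbb E[f(\vartheta)-f(G_t)\mid\mathcal H_t]$, so (7) gives $\mathbb E\|\bar\theta_t\|\le\alpha$. By Lemma C.1, the chosen action earns

$$\mathbb E\langle\bar\theta_t,m_t\rangle+\mathbb E\langle\theta^\star,M_1-m_t\rangle\le C\alpha\sqrt{\ell/d}+C\rho^2\ell/k\le C\left(\sqrt{c_2}/c_1+c_1\right)\rho,$$

where the last step uses (6). Choose $c_1$ small, and then $c_2$ small. Each active round then costs at least $\rho/10$, so the total regret is at least $Tp\rho/10=\sigma\sqrt{nT}\rho/10$.

If $n=T/(4\sigma^2)$, this is at least $c\,\ell^{-1/2}\min\{T,\sqrt{\sigma k}\,d^{1/4}T^{3/4}\}$. Otherwise $n=c_2^2d^3/\ell^2$, and by (6) it is at least $c\,\ell^{-3/2}\sigma d\sqrt{kT}$. Both are at least $c\,\ell^{-3/2}\Psi$. □

## D Technical results

**Theorem D.1.** *(Kiefer & Wolfowitz, 1960) If a finite set $\mathcal U$ spans a space of dimension at most $r$, some distribution $\nu$ on $\mathcal U$ satisfies $uu^\top\preceq r\sum_w\nu_www^\top$ for all $u\in\mathcal U$.*

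**Theorem D.2.** *(Tropp, 2011) Let $X_t$ be symmetric $d\times d$ martingale differences. Suppose that $\|X_t\|\le R$ and $\|\sum_t\mathbb E_tX_t^2\|\le V$ almost surely. Then, for $u>0$,*

$$P\Big[\lambda_{\max}\Big(\sum_tX_t\Big)\ge u\Big]\le d\exp\Big(-\frac{u^2/2}{V+Ru/3}\Big).$$

**Theorem D.3.** *(Gaussian concentration) A centered $1$-Lipschitz function $X$ of a standard Gaussian vector satisfies $P[|X|>u]\le2e^{-u^2/2}$. Any $k$ variables with this tail bound, independent or not, satisfy $\mathbb E\max_iX_i^2\le C\log(2k)$.*

**Theorem D.4.** *(Nelson, 1973) For $\rho\in(0,1]$ and a standard Gaussian vector $G$, let $U_\rho\psi(\zeta)=\mathbb E\psi(\rho\zeta+\sqrt{1-\rho^2}\,G)$. This operator multiplies the Hermite component of degree $m$ by $\rho^m$, and $\|U_\rho\psi\|_{L^{1+1/\rho^2}}\le\|\psi\|_{L^2}$.*

The inequality extends to vector-valued $\psi$, because $\|U_\rho\psi\|\le U_\rho\|\psi\|$ pointwise.

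**Theorem D.5.** *(Talagrand, 1996) An optimal quadratic coupling of $X\sim P$ and $G\sim N(0,I_d)$ satisfies $\mathbb E\|X-G\|^2\le2\,\mathrm{KL}(P\|N(0,I_d))$.*

The coupling can be chosen measurably in $P$ (Villani, 2009, Corollary 5.22).
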